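\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defs}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\Exc}{Exc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Exact Sparse Representation Recovery:\\ a Characterization and the Optimal Decay Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
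\noindent
We study Tikhonov-regularized convex problems with an unknown in a Banach space, data in a Hilbert space and a one-homogeneous regularizer. Carioni and Del Grande proved that a Metric Non-Degenerate Source Condition implies Exact Sparse Representation Recovery (ESRR): for small noise and a small regularization parameter $\lambda$, the minimizer is unique and is made of as many extreme points as the original signal. Their condition is only sufficient, and their theorem gives no rate. Assuming the source condition, we prove a necessary and sufficient condition for ESRR, which involves neither curves nor derivatives. We then determine the rate. Under quadratic non-degeneracy the error in the coefficients and extreme points is $O(\sqrt\lambda)$, and $o(\sqrt\lambda)$ for finitely many measurements. Both bounds are optimal, so the rate $O(\lambda)$ known for spike deconvolution is false in general. It does hold, with no rank assumption on derivatives, when the set of extreme points is polyhedral up to a quadratic error, and among convex cones only the polyhedral ones guarantee it. As applications, we obtain the rate $O(\lambda)$ for signal demixing and for the Group BLASSO.
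\end{abstract}

\section{Introduction}
Let $K$ be a linear operator from a Banach space $X$ to a Hilbert space $Y$, and let $R$ be a convex, positively $1$-homogeneous regularizer. Suppose that $u_0\in X$ is a positive combination of $n$ extreme points of the unit ball of $R$, and that it solves
\begin{equation}\label{eq:hard}
\inf_{u\in X:\,Ku=y_0}R(u).\tag{$\mathcal P_h(y_0)$}
\end{equation}
When the data are corrupted by a noise $w\in Y$, one chooses $\lambda>0$ and solves instead
\begin{equation}\label{eq:soft}
\inf_{u\in X}\frac12\|Ku-y_0-w\|^2+\lambda R(u).\tag{$\mathcal P_\lambda(y_0+w)$}
\end{equation}
\emph{Exact Sparse Representation Recovery} (ESRR) means that, if $\lambda$ and $\|w\|/\lambda$ are small, this problem has a unique solution, which again consists of $n$ extreme points, close to those of $u_0$. Carioni and Del Grande \cite{CDG1}, \cite[Theorem 4.1]{CDG2} derived ESRR from a Metric Non-Degenerate Source Condition (MNDSC), which asks the dual certificate to be strongly concave along curves of extreme points. They point out that their argument does not give the decay rate $O(\lambda)$. This leaves two questions: when exactly does ESRR hold, and how fast does the representation converge?

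The rate $O(\lambda)$ was proved by Duval and Peyr\'e \cite{DP} for total variation regularization of measures (BLASSO). It was extended to vector measures by Golbabaee and Poon \cite{GP}, and recently to shallow ReLU networks, for neurons away from the kinks, by Del Grande, Brune and Carioni \cite{DBC}. In finite dimensions, Vaiter, Peyr\'e and Fadili \cite{VPF} obtained it for partly smooth regularizers, under a condition which they showed to be almost necessary. All these results need a smooth model, and they need $K$ to be injective on its tangent space. Nghia, Pham and Vo \cite{NPV} characterized the linear rate of the norm error in finite dimensions by a tangent cone condition, and showed that it can hold without such injectivity. They do not consider the recovery of the representation.

In this paper we answer both questions in the setting of \cite{CDG1,CDG2}, always assuming the source condition.
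\begin{itemize}
\item ESRR holds if and only if the noiseless representation is unique and a \emph{directional merging condition} is satisfied. A simpler merging condition, together with linear independence, is the weakest hypothesis on the certificate that implies ESRR. It is strictly weaker than the MNDSC (Theorem \ref{thm:main}).
\item Under quadratic growth of the certificates the error is $O(\sqrt\lambda)$, and $o(\sqrt\lambda)$ if $\dim Y<\infty$. The linear rate for the primal-dual error is characterized by quadratic growth of the dual problem (Theorem \ref{thm:rates}).
\item The rate $O(\lambda)$ holds for smooth and piecewise smooth families of extreme points, without injectivity on tangent spaces (Theorem \ref{thm:poly}). Under the MNDSC, suitably scaled, nothing better than $o(\sqrt\lambda)$ is true in general, even for two spikes and four measurements (Theorem \ref{thm:sharp}).
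\end{itemize}
We conclude with the two applications of \cite{CDG2}, signal demixing and the Group BLASSO. In the second one, our necessary condition also shows that a hypothesis of \cite{CDG2} has to be corrected.

\section{Convex regularized optimization problems}
We work under the assumptions of \cite{CDG1}. The space $X$ is the dual of a separable Banach space $X_*$, and $Y$ is a real Hilbert space with scalar product $(\cdot,\cdot)$. The functional $R:X\to[0,+\infty]$ is convex and positively $1$-homogeneous, and $B=\{R\le1\}$ is weak* compact. The operator $K$ is weak*-to-weak continuous, with pre-adjoint $K_*:Y\to X_*$, and it is weak*-to-strong continuous on $B$.

\subsection{Sparse representations}
Representer theorems \cite{Boyer,BC} identify the extreme points of $B$ as the building blocks of sparse solutions. Let $\B$ be the weak* closure of the set of extreme points. We call its elements \emph{atoms}. The set $\B$ is compact for a metric $d_\B$ inducing the weak* topology, and $B_\varepsilon(u)$ denotes its closed balls.

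Let $M^+(\B)$ be the set of finite positive measures on $\B$, and let $[u]$ be the Dirac mass at the atom $u$. Each $\mu\in M^+(\B)$ has a barycenter $b(\mu)=\int v\,d\mu(v)$, with $R(b(\mu))\le\mu(\B)$. We write $K\mu=Kb(\mu)$. Since $KB$ is compact, weak* convergence of a sequence of measures implies strong convergence of their images under $K$. We say that $\mu$ \emph{represents} $u$ if $b(\mu)=u$ and $\mu(\B)=R(u)$. By Choquet's theorem, every $u$ with $R(u)<\infty$ has a representation.

Throughout the paper we fix $n\ge1$ distinct atoms $u_0^i$ and coefficients $c_0^i>0$, and we set
\[
u_0=\sum_{i=1}^nc_0^iu_0^i,\qquad \mu_0=\sum_{i=1}^nc_0^i[u_0^i],\qquad y_0=Ku_0.
\]
The radius $\varepsilon$ is always so small that the balls $B_\varepsilon(u_0^i)$ are pairwise disjoint. The letter $L$ denotes positive constants that may change from line to line.

\section{Merging conditions}
\subsection{Duality and optimality conditions}
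The dual feasible set is
\[
C=\{p\in Y:(p,Ku)\le1\ \ \forall u\in\B\}=\{p\in Y:(p,Ku)\le R(u)\ \ \forall u\in X\}.
\]
For $p\in C$ let $\Exc(p)=\{u\in\B:(p,Ku)=1\}$, and let $\D$ be the set of those $p\in C$ for which $\Exc(p)$ contains $u_0^1,\dots,u_0^n$. From now on we assume the source condition:
\begin{enumerate}
\item[1)] $\D\neq\emptyset$.
\end{enumerate}
Equivalently, $\operatorname{Im}K_*\cap\partial R(u_0)\ne\emptyset$ and $\mu_0$ represents $u_0$. Let $p_0$ be the element of $\D$ of minimal norm, so that $\eta_0=K_*p_0$ is the \emph{minimal-norm dual certificate}. We set
\[
C_r=\{p\in C:\|p-p_0\|\le r\},\qquad \Delta(u)=1-\langle\eta_0,u\rangle,
\]
\[
f(p)=R(u_0)-(p,y_0)=\sum_{i=1}^nc_0^i\big(1-(p,Ku_0^i)\big).
\]
On $C$, the duality gap $f$ is non-negative and vanishes exactly on $\D$.

For $\lambda>0$ the problem \ref{eq:soft} has solutions, and $u$ is one of them if and only if $p=(y_0+w-Ku)/\lambda$ satisfies $p\in C$ and $(p,Ku)=R(u)$. In that case $p$ equals the projection $\tilde p_\lambda$ of $(y_0+w)/\lambda$ onto $C$; see \cite[Section 3.1]{CDG1}. For $p\in C$ we have $(p,K\mu)\le R(b(\mu))\le\mu(\B)$, with equality throughout exactly when $\supp\mu\subset\Exc(p)$. Hence $\mu$ represents a solution to \ref{eq:soft} if and only if
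\begin{equation}\label{eq:opt}
\supp\mu\subset\Exc(p)\quad\text{and}\quad K\mu+\lambda p=y_0+w\qquad\text{for some }p\in C,
\end{equation}
and then $p=\tilde p_\lambda$. In the same way, \ref{eq:hard} has a unique solution with a unique representation if and only if
\begin{enumerate}
\item[(U)] $\mu_0$ is the only $\mu\in M^+(\B)$ with $\supp\mu\subset\Exc(p_0)$ and $K\mu=y_0$.
\end{enumerate}
Since the $c_0^i$ are positive, (U) implies that the $Ku_0^i$ are linearly independent.

The next lemma is standard. Its first part goes back to \cite{DP}, and its second part is a Bregman distance estimate in the manner of \cite{BO}.

\begin{lemma}\label{lem:basic}
Let $\lambda>0$, $\alpha\le1$, $\|w\|\le\alpha\lambda$, and let $\mu$ represent a solution to \ref{eq:soft}. Set $L_0=2+\|p_0\|$.
\begin{enumerate}
\item[(i)] We have $\|K\mu-y_0\|\le L_0\lambda$ and $\|\tilde p_\lambda-p_0\|\le\alpha+\rho(\lambda)$, where $\rho$ does not depend on $w$ and $\rho(\lambda)\to0$ as $\lambda\to0$.
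\item[(ii)] For every $q\in\D$,
\begin{equation}\label{eq:bregman}
\int_\B\big(1-(q,Kv)\big)\,d\mu(v)+f(\tilde p_\lambda)\le L_0\lambda\|\tilde p_\lambda-q\|.
\end{equation}
\item[(iii)] If \textup{(U)} holds, then $\mu(B_\varepsilon(u_0^i))\to c_0^i$ as $\lambda\to0$, uniformly in $w$ and $\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p_\lambda$ be the projection of $y_0/\lambda$ onto $C$. Testing the projection inequality with $p_0$ gives $0\le f(p_\lambda)\le\lambda(p_\lambda,p_0-p_\lambda)$. Thus $\|p_\lambda\|\le\|p_0\|$ and $f(p_\lambda)\to0$. Every weak cluster point of $p_\lambda$ lies in $\D$ and has norm at most $\|p_0\|$, so it equals $p_0$. The bound on the norms then gives $\rho(\lambda):=\|p_\lambda-p_0\|\to0$. Since $\|\tilde p_\lambda-p_\lambda\|\le\alpha$ and $K\mu-y_0=w-\lambda\tilde p_\lambda$, we obtain (i).

The left-hand side of \eqref{eq:bregman} equals $(\tilde p_\lambda-q,K\mu-y_0)$, which gives (ii).

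Finally, the masses $\mu(\B)=(\tilde p_\lambda,K\mu)$ stay bounded as $\lambda\to0$. By (i) and (ii), every weak* cluster point $\bar\mu$ satisfies $K\bar\mu=y_0$ and $\int\Delta\,d\bar\mu=0$. Hence $\bar\mu=\mu_0$ by (U). As $\mu_0$ does not charge the boundaries of the balls, (iii) follows.
\end{proof}

\subsection{Non-degeneracy}
The MNDSC consists of 1) and two more requirements, which we state as follows.
\begin{enumerate}
\item[2)] $\Exc(p_0)=\{u_0^1,\dots,u_0^n\}$.
\item[3)] There are $\varepsilon,\delta,M>0$ such that, for each $i$, any two distinct atoms $u,v\in B_\varepsilon(u_0^i)$ are joined by a continuous curve $\gamma:[0,1]\to\B$ with $K\gamma\in C^2((0,1);Y)$ and, for some $\ell=\ell(u,v)>0$,
\[
\Big\|\frac{d^2}{dt^2}K\gamma(t)\Big\|\le M\ell^2,\qquad \frac{d^2}{dt^2}\langle\eta_0,\gamma(t)\rangle\le-\delta\ell^2\qquad\forall t\in(0,1).
\]
\end{enumerate}
The condition of \cite{CDG2} is the special case in which $\ell=1$ and the curve stays in the ball. Remark \ref{rem:scale} explains why we allow a scale $\ell$.

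Condition 3) makes it profitable to replace two nearby atoms by a point of the curve between them. We keep this idea but admit any competitor. For $\mu\in M^+(\B)$ and $r>0$, define the \emph{merging gain}
\[
G_r(\mu)=\sup_{x\in X,\ R(x)<\infty}\Big\{\mu(\B)-R(x)+\langle\eta_0,x-b(\mu)\rangle-r\|Kx-K\mu\|\Big\}.
\]
It measures how much the Lagrangian $R-\langle\eta_0,\cdot\rangle$ can be lowered by trading $\mu$ for $x$, when a change in the measurements is charged at the price $r$.

\begin{defs}[Merging conditions]
We consider the following two conditions.
\begin{enumerate}
\item[(M)] There are $\varepsilon,r>0$ such that $G_r([u^1]+\dots+[u^n]+[v])>0$ whenever $u^i\in B_\varepsilon(u_0^i)$ for all $i$ and $v\in\B\setminus\{u^1,\dots,u^n\}$.
\item[(DM)] There is $r>0$ such that $G_r(\mu)>0$ for every finitely supported $\mu\in M^+(\B)$ that charges more than $n$ atoms and satisfies
\begin{equation}\label{eq:dir}
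\|K\mu-y_0+\lambda p_0\|<r\lambda\qquad\text{for some }\lambda\in(0,r).
\end{equation}
\end{enumerate}
We call (M) the \emph{merging condition} and (DM) the \emph{directional merging condition}.
\end{defs}

To verify either condition it is enough to exhibit one competitor $x$ for each configuration. In the proofs we use the dual form below. In that form, (M) is close in spirit to the identifiability property of Drusvyatskiy and Lewis \cite{DL}.

\begin{lemma}\label{lem:gain}
We have $G_r(\mu)=\min_{p\in C_r}\int_\B(1-(p,Kv))\,d\mu(v)\ge0$. In particular, $G_r(\mu)=0$ if and only if $\supp\mu\subset\Exc(p)$ for some $p\in C_r$.
\end{lemma}
\begin{proof}
By definition,
\[
G_r(\mu)=\sup_{R(x)<\infty}\ \min_{\|p-p_0\|\le r}\big\{\mu(\B)-R(x)+(p,Kx-K\mu)\big\}.
\]
The expression in braces is concave in $x$. It is affine and weakly continuous in $p$, which ranges over a weakly compact convex set. By Ky Fan's minimax theorem \cite{Fan} we may exchange the supremum and the minimum. It remains to note that $\sup_x\{(p,Kx)-R(x)\}$ is $0$ for $p\in C$ and $+\infty$ otherwise.
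\end{proof}

\begin{proposition}\label{prop:mndsc}
Conditions \textup{2)} and \textup{3)} imply \textup{(M)}. Moreover, for small $r$, all $p\in C_r$ and all distinct $u,v\in B_\varepsilon(u_0^i)$,
\begin{equation}\label{eq:mid}
\big(1-(p,Ku)\big)+\big(1-(p,Kv)\big)\ge\frac\delta8\,\ell(u,v)^2.
\end{equation}
\end{proposition}
\begin{proof}
Let $r\le\delta/(2M)$, $p\in C_r$ and $g(t)=(p,K\gamma(t))$. Then $g''\le-\delta\ell^2/2$, so
\[
g(0)+g(1)+\delta\ell^2/8\le2g(1/2)\le2.
\]
This is \eqref{eq:mid}, and it shows that each ball contains at most one point of $\Exc(p)$. By 2) and compactness, $\Delta$ is bounded below by a positive constant outside the balls. For small $r$, the set $\Exc(p)$ is therefore contained in their union and has at most $n$ points. Lemma \ref{lem:gain} gives (M).
\end{proof}

\begin{rem}\label{rem:scale}
If $\ell=1$, then \eqref{eq:mid} with $p=p_0$ and $v=u_0^i$ gives $\Delta\ge\delta/8$ on $B_\varepsilon(u_0^i)\setminus\{u_0^i\}$. Read literally, the MNDSC thus forces every $u_0^i$ to be isolated in $\B$. The curves $t\mapsto\delta_{tx_2+(1-t)x_1}$ used in \cite{CDG2} satisfy 3) with $\ell=|x_1-x_2|$, and we regard the scaled version as the intended one. Our results cover both.
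\end{rem}

\section{Exact sparse representation recovery}
As in \cite{DP,CDG2}, the parameters range over
\[
N_{\alpha,\lambda_0}=\{(\lambda,w):0\le\lambda\le\lambda_0,\ \|w\|\le\alpha\lambda\}.
\]
For $\lambda=0$, the problem \ref{eq:soft} is understood as \ref{eq:hard}.

\begin{defs}[ESRR]
We say that ESRR holds if, for every small $\varepsilon>0$, there are $\alpha,\lambda_0>0$ with the following property. For every $(\lambda,w)\in N_{\alpha,\lambda_0}$, the problem \ref{eq:soft} has a unique solution, this solution has a unique representation, and the representation is
\[
\sum_{i=1}^n\tilde c_\lambda^i[\tilde u_\lambda^i],\qquad \tilde u_\lambda^i\in B_\varepsilon(u_0^i),\quad \tilde c_\lambda^i>0,\quad|\tilde c_\lambda^i-c_0^i|\le\varepsilon.
\]
\end{defs}

This is the conclusion of \cite[Theorem 4.1]{CDG2}, since the identities $(\tilde p_\lambda,K\tilde u_\lambda^i)=1$ stated there follow from \eqref{eq:opt}.

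Let $S$ be a bounded invertible operator on $Y$. Replacing $(K,y_0)$ by $(SK,Sy_0)$ amounts to measuring the misfit in an equivalent Hilbert norm. We call $S$ \emph{admissible} if the minimal-norm dual certificate of the new problem is again $\eta_0$. The identity is admissible, and the hypotheses of \cite[Theorem 4.1]{CDG2} are unchanged by any admissible $S$.

\begin{theorem}[Characterization of ESRR]\label{thm:main}
Assume the source condition \textup{1)}.
\begin{enumerate}
\item[(i)] ESRR holds if and only if \textup{(U)} and \textup{(DM)} hold.
\item[(ii)] The following are equivalent:
\begin{enumerate}
\item[(a)] the $Ku_0^i$ are linearly independent and \textup{(M)} holds;
\item[(b)] ESRR holds for $(SK,Sy_0)$, for every admissible $S$.
\end{enumerate}
\item[(iii)] If $p_0\in\operatorname{span}\{Ku_0^1,\dots,Ku_0^n\}$, then ESRR for $(K,y_0)$ alone is equivalent to \textup{(a)}.
\end{enumerate}
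\end{theorem}
\begin{proof}
\emph{Step 1: sufficiency.} Condition (M) with $u^i=u_0^i$ implies 2), by Lemma \ref{lem:gain}. Hence (a) implies (U). We show that (U), together with either (DM) or (M), implies ESRR. The case $\lambda=0$ is (U), so let $\lambda>0$.

Take $\varepsilon<\min_ic_0^i$ so small that $Ku^1,\dots,Ku^n$ are linearly independent whenever $u^i\in B_\varepsilon(u_0^i)$, and no larger than the radius in (M) if that condition is assumed. By Lemma \ref{lem:basic} we can choose $\alpha<r/2$ and $\lambda_0<r$ such that, on $N_{\alpha,\lambda_0}$, every $\mu$ representing a solution satisfies
\[
\|\tilde p_\lambda-p_0\|<r/2,\qquad|\mu(B_\varepsilon(u_0^i))-c_0^i|\le\varepsilon.
\]
In particular, $\Exc(\tilde p_\lambda)$ contains an atom $\tilde u_\lambda^i$ in each ball.

We claim that it contains no other atom. Under (M), this follows from Lemma \ref{lem:gain}. Under (DM), note that $\mu$ satisfies \eqref{eq:dir}, because
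\[
K\mu-y_0+\lambda p_0=w-\lambda(\tilde p_\lambda-p_0).
\]
If $\Exc(\tilde p_\lambda)$ had more than $n$ points, then $\mu$ would be the weak* limit of finitely supported measures on $\Exc(\tilde p_\lambda)$ charging more than $n$ atoms. These measures have zero gain and eventually satisfy the strict inequality \eqref{eq:dir}, which contradicts (DM).

By the claim and \eqref{eq:opt}, every representation of every solution has the form $\sum_ic^i[\tilde u_\lambda^i]$, with $\sum_ic^iK\tilde u_\lambda^i=y_0+w-\lambda\tilde p_\lambda$. Linear independence determines the $c^i$, and ESRR follows.

\emph{Step 2: necessity in (i).} Assume ESRR, fix $\varepsilon$, and take the corresponding $\alpha,\lambda_0$. The case $\lambda=0$ gives (U). Let $r=\min\{\alpha/2,\lambda_0\}$, and let $\mu$ satisfy \eqref{eq:dir} and $G_r(\mu)=0$. Then $\supp\mu\subset\Exc(p)$ for some $p\in C_r$. The vector $w=K\mu+\lambda p-y_0$ has norm at most $2r\lambda\le\alpha\lambda$. By \eqref{eq:opt}, $\mu$ represents the solution for $(\lambda,w)$, so it charges exactly $n$ atoms. This proves (DM).

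\emph{Step 3: necessity in (iii).} Assume ESRR and $p_0=\sum_i\beta_iKu_0^i$. Linear independence follows from (U). Take $r$ from (DM), and fix $\lambda\in(0,r)$ such that $a_i=c_0^i-\lambda\beta_i>0$ for all $i$. Then $\sum_ia_iKu_0^i=y_0-\lambda p_0$. If $\varepsilon,s>0$ are small, the measure $\sum_ia_i[u^i]+s[v]$ therefore satisfies \eqref{eq:dir} for all $u^i\in B_\varepsilon(u_0^i)$ and $v\in\B$. When $v\notin\{u^1,\dots,u^n\}$, its gain is positive by (DM). By Lemma \ref{lem:gain}, positivity of the gain depends only on the support. Hence (M) holds.

\emph{Step 4: proof of (ii).} If $S$ is admissible, the gain $G^S_r$ of the new problem satisfies
\[
G_{r\|S\|}\le G_r^S\le G_{r/\|S^{-1}\|}.
\]
So (a) holds for $SK$ if and only if it holds for $K$, and Step 1 shows that (a) implies (b).

For the converse, recall that $(p_0,y_0)=R(u_0)>0$. We borrow the BFGS update formula of quasi-Newton methods and set
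\[
Hp=p-\frac{(p,p_0)}{\|p_0\|^2}\,p_0+\frac{(p,y_0)}{(p_0,y_0)}\,y_0.
\]
This operator is self-adjoint and non-negative, and $Hp_0=y_0$. If $(Hp,p)=0$, then $p$ is parallel to $p_0$ and orthogonal to $y_0$, so $p=0$. As a finite-rank perturbation of the identity, $H$ is therefore invertible.

Let $S_0=H^{-1/2}$. For the operator $S_0K$, the set $\D$ becomes $S_0^{-1}\D$. It contains $S_0^{-1}p_0=S_0y_0$, and all its elements have the same scalar product $R(u_0)$ with $S_0y_0$. Hence $S_0y_0$ is its element of minimal norm, and the associated certificate is $K_*S_0S_0^{-1}p_0=\eta_0$. Thus $S_0$ is admissible and (iii) applies to $S_0K$. It follows that (b) implies (a).
\end{proof}

By Proposition \ref{prop:mndsc}, Theorem \ref{thm:main} contains \cite[Theorem 4.1]{CDG2}. By (ii), every sufficient condition for ESRR that is unchanged by admissible operators must imply (a).

\begin{rem}
Both extensions of the MNDSC are strict, already for $X=Y=\R^2$, $K=I$ and $n=1$.

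Let $R$ be the $\ell^4$ norm and $u_0=(1,0)$. The ball is strictly convex, so (M) holds. A curve as in 3) starting at $u_0$ is Lipschitz, which gives $\Delta(\gamma(t))=O(t^4)$. But 3) would give $\Delta(\gamma(t))\ge\delta\ell^2t^2/2$. Hence 3) fails.

Now let $B$ be the sum of the unit disc and the segment $[-1,1]\times\{0\}$, and let $u_0=(1,1)$. Then $p_0=(0,1)$ and $\Exc(p_0)=\{(\pm1,1)\}$, so 2) and (M) fail while (U) holds. A measure with zero gain and more than one atom lies on a flat side of $B$, so its barycenter satisfies $|x_1|\le|x_2|$. This is incompatible with \eqref{eq:dir} for $r=1/2$. Hence (DM) holds, and so does ESRR.
\end{rem}

\section{Decay rates}
A rate for the atoms depends on how distances are measured. We fix, on a neighbourhood of each $u_0^i$ in $\B$, a metric $d$ such that $\|Ku-Kv\|\le L\,d(u,v)$. When ESRR holds, we set
\[
e_\lambda=\sum_{i=1}^n\Big(|\tilde c_\lambda^i-c_0^i|+d(\tilde u_\lambda^i,u_0^i)\Big).
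\]
All rates are meant as $\lambda\to0$, uniformly for $\|w\|\le\alpha\lambda$, for some small $\alpha>0$. We use a growth condition on the atoms and one on the dual problem. In each, $\varepsilon,r,\kappa$ are suitable positive constants.
\begin{enumerate}
\item[(G)] $1-(q,Ku)\ge\kappa\,d(u,u_0^i)^2$ for all $i$, all $u\in B_\varepsilon(u_0^i)$ and all $q\in\D\cap C_r$.
\item[(DG)] $f(p)\ge\kappa\dist(p,\D)^2$ for all $p\in C_r$.
\end{enumerate}
By \eqref{eq:mid}, the MNDSC with $\ell\ge d$ implies (G). For a single certificate, a condition like (G) is used in \cite{BCFW} to analyze conditional gradient methods.

\begin{theorem}[Rates]\label{thm:rates}
Assume that ESRR and \textup{(G)} hold.
\begin{enumerate}
\item[(i)] We have $e_\lambda=O(\sqrt\lambda)$. If $\dim Y<\infty$, then $e_\lambda=o(\sqrt\lambda)$.
\item[(ii)] If \textup{(DG)} holds, then
\begin{equation}\label{eq:linear}
e_\lambda+\dist(\tilde p_\lambda,\D)=O(\lambda).
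\end{equation}
\item[(iii)] Assume also \textup{(M)}. Then \eqref{eq:linear} holds for $(SK,Sy_0)$, for every admissible $S$, if and only if \textup{(DG)} holds.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\alpha,\lambda_0$ so that $\tilde p_\lambda\in C_r$, $\tilde u_\lambda^i\in B_\varepsilon(u_0^i)$ and $|\tilde c_\lambda^i-c_0^i|\le c_0^i/2$. Let $q$ be the projection of $\tilde p_\lambda$ onto $\D$, and let $s_\lambda=\|\tilde p_\lambda-q\|$. Since $p_0\in\D$, we have $q\in C_r$ and $s_\lambda\le r$. By \eqref{eq:bregman} and (G),
\begin{equation}\label{eq:master}
\frac\kappa2\sum_{i=1}^nc_0^i\,d(\tilde u_\lambda^i,u_0^i)^2+f(\tilde p_\lambda)\le L_0\lambda s_\lambda.
\end{equation}
For the coefficients we use the identity
\[
\sum_{i=1}^n(\tilde c_\lambda^i-c_0^i)Ku_0^i=w-\lambda\tilde p_\lambda-\sum_{i=1}^n\tilde c_\lambda^iK(\tilde u_\lambda^i-u_0^i).
\]
Linear independence of the $Ku_0^i$ and \eqref{eq:master} yield
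\[
e_\lambda\le L\big(\lambda+\sqrt{\lambda s_\lambda}\big).
\]
This gives $e_\lambda=O(\sqrt\lambda)$. If $\dim Y<\infty$, then $C_r$ is compact, so $f(\tilde p_\lambda)\to0$ forces $s_\lambda\to0$, uniformly in $w$. This proves (i). Under (DG), \eqref{eq:master} gives $\kappa s_\lambda^2\le L_0\lambda s_\lambda$, which proves (ii).

We turn to (iii). Let $S$ be admissible. The map $p\mapsto S^*p$ carries the feasible set, the solution set and the gap of the new dual problem to $C$, $\D$ and $f$. It sends the new minimal-norm solution into $p_0+\ker K_*$, and translations by $\ker K_*$ leave all the pairings $(p,Ku)$ unchanged. Hence (G) and (DG) hold for $SK$ if and only if they hold for $K$. Sufficiency now follows from (ii) and Theorem \ref{thm:main}.

For necessity we replace $K$ by $S_0K$, with $S_0$ as in the proof of Theorem \ref{thm:main}. We may thus assume that $p_0=y_0$, and that $\dist(\tilde p_\lambda,\D)\le L_1\lambda$ on $N_{\alpha,\lambda_0}$ for $\lambda>0$, with $\lambda_0\le1$. We adapt the Ekeland-type argument that links subregularity to quadratic growth \cite{AG}.

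Let $r=\min\{\alpha/3,4L_1\lambda_0\}$ and $p\in C_r\setminus\D$. Set $s=\dist(p,\D)\le r$ and $\sigma=2f(p)/s>0$. Let $p'$ minimize the convex coercive function $f+\sigma\|\cdot-p\|$ over $C$. Comparison with $p$ gives $\|p'-p\|\le s/2$, so
\[
\dist(p',\D)\ge s/2,\qquad\|p'-p_0\|\le\alpha/2.
\]
By optimality, there is $\xi$ with $\|\xi\|\le\sigma$ such that $y_0+\xi$ lies in the normal cone to $C$ at $p'$. Put
\[
\lambda=\frac{s}{4L_1}\le\lambda_0,\qquad w=(1-\lambda)\xi+\lambda(p'-p_0).
\]
Since $p_0=y_0$, we have $y_0+w-\lambda p'=(1-\lambda)(y_0+\xi)$, and therefore $p'=\tilde p_\lambda$. If $\sigma\le\alpha\lambda/2$, then $(\lambda,w)\in N_{\alpha,\lambda_0}$ and $\dist(p',\D)\le s/4$, a contradiction. So $\sigma>\alpha\lambda/2$, that is, $f(p)>\alpha s^2/(16L_1)$. This is (DG).
\end{proof}

\subsection{Polyhedral geometry gives the linear rate}
We now derive (DG) from a property of the atoms that does not involve the certificate.
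\begin{enumerate}
\item[(P)] For each $i$ there is a finite, possibly empty, set $\Xi_i\subset Y$, generating a convex cone $T_i\ni0$, such that for some $\varepsilon,M>0$
\begin{align*}
\dist(Ku-Ku_0^i,T_i)&\le M\,d(u,u_0^i)^2&&\forall u\in B_\varepsilon(u_0^i),\\
\dist(Ku_0^i+t\xi,KB)&\le Mt^2&&\forall\xi\in\Xi_i,\ t\in[0,1].
\end{align*}
\end{enumerate}
Here is the typical situation. Suppose that a neighbourhood of $u_0^i$ is covered by finitely many \emph{patches} $\psi(\Theta)\subset\B$, where $\Theta$ is a compact polytope containing $0$, $\psi(0)=u_0^i$, and
\begin{equation}\label{eq:patch}
|\theta|\le L\,d(\psi(\theta),u_0^i),\qquad K\psi(\theta)=Ku_0^i+A\theta+O(|\theta|^2)
\end{equation}
for a linear map $A$ depending on the patch. Then (P) holds, with $\Xi_i$ the set of the vectors $A\theta$ over all patches and all vertices $\theta$. Boundaries, corners and kinks are allowed, and no map is required to be injective.

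\begin{theorem}\label{thm:poly}
Assume \textup{2)}, \textup{(P)}, and $\Delta(u)\ge\kappa\,d(u,u_0^i)^2$ on each $B_\varepsilon(u_0^i)$ for some $\kappa>0$. Then \textup{(G)} and \textup{(DG)} hold. In particular, if ESRR holds, then $e_\lambda=O(\lambda)$.
\end{theorem}
\begin{proof}
Consider the polyhedron
\[
P=\{q\in Y:(q,Ku_0^i)=1\text{ and }(q,\xi)\le0\text{ for all }i\text{ and all }\xi\in\Xi_i\}.
\]
Take $r\le1$ so small that $f\le1$ on $C_r$, and let $p\in C_r$. We have $0\le1-(p,Ku_0^i)\le f(p)/c_0^i$. For $\xi\in\Xi_i$ and $t\in[0,1]$, the second inequality in (P) then gives
\[
t(p,\xi)\le f(p)/c_0^i+M\|p\|t^2.
\]
Choosing $t=\sqrt{f(p)}$, or letting $t\to0$ if $f(p)=0$, we get $(p,\xi)\le L\sqrt{f(p)}$. In particular $\D\cap C_r\subset P$. By Hoffman's error bound \cite{Hoffman}, the distance from a non-empty polyhedron is at most a constant times the largest violation of its constraints. Applying this bound in the span of the constraint vectors, we find
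\begin{equation}\label{eq:hoffman}
\dist(p,P)\le L\sqrt{f(p)}\qquad\forall p\in C_r.
\end{equation}

Next we show that $P$ and $\D$ coincide near $p_0$. There is $M'>0$ such that every $q'\in P$ with $\|q'-p_0\|\le1$ satisfies
\[
(q',Ku)\le1+M'\Delta(u)\qquad\forall u\in\B.
\]
Inside the balls, this follows from the first inequality in (P) and the growth of $\Delta$. Outside them, $\Delta$ is bounded away from zero by 2).

Fix $\tau=1/(2+2M')$. If $q\in P$ is close enough to $p_0$, then $q'=p_0+(q-p_0)/\tau$ satisfies $\|q'-p_0\|\le1$ and belongs to $P$. Indeed, the constraints active at $p_0$ are preserved by this dilation, and the finitely many others remain inactive. Since $q=(1-\tau)p_0+\tau q'$, we obtain
\begin{equation}\label{eq:half}
1-(q,Ku)\ge(1-\tau-\tau M')\Delta(u)=\tfrac12\Delta(u)\qquad\forall u\in\B.
\end{equation}
Thus $q\in\D$. After decreasing $r$, inequality \eqref{eq:half} applies to all $q\in\D\cap C_r$, which proves (G). The projection of $p\in C_r$ onto $P$ is within distance $r$ of $p_0$, so it lies in $\D$. Hence \eqref{eq:hoffman} gives (DG).
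\end{proof}

\begin{corollary}\label{cor:smooth}
Assume \textup{2)} and that the $Ku_0^i$ are linearly independent. For each $i$, let $\psi_i$ be a homeomorphism from an open ball centered at $0$ in $\R^{k_i}$, $k_i\ge0$, onto a neighbourhood of $u_0^i=\psi_i(0)$ in $\B$. Suppose that $K\psi_i$ is of class $C^2$ and that the Hessian of $\langle\eta_0,\psi_i(\cdot)\rangle$ at $0$ is negative definite. Then ESRR holds, and
\[
|\tilde c_\lambda^i-c_0^i|+|\psi_i^{-1}(\tilde u_\lambda^i)|=O(\lambda)\qquad\text{for all }i.
\]
\end{corollary}
\begin{proof}
Let $d(\psi_i(\theta),\psi_i(\theta'))=|\theta-\theta'|$. Near $0$, the curves $t\mapsto\psi_i((1-t)\theta+t\theta')$ satisfy 3) with $\ell=d$. Proposition \ref{prop:mndsc} and Theorem \ref{thm:main} give ESRR and the growth of $\Delta$. A small cube is a patch as in \eqref{eq:patch}, so Theorem \ref{thm:poly} applies.
\end{proof}

\begin{rem}
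Theorem \ref{thm:poly} also applies to the ReLU networks of \cite{DBC}. There $R$ is the total variation of measures on a sphere, and $(K\delta_a)_j=\max\{a\cdot x_j,0\}$ for finitely many inputs $x_j$. Near $u_0^i=\pm\delta_{a_0}$, write $a=(a_0+\theta)/\sqrt{1+|\theta|^2}$ with $\theta\perp a_0$, and let $d$ be the Euclidean distance in $\theta$. Then
\[
K(\pm\delta_a)=\frac{Ku_0^i+A(\theta)}{\sqrt{1+|\theta|^2}},
\]
where $A$ is linear on each of finitely many polyhedral cones. So (P) holds. Since $\Delta\ge0$ and $A$ is positively homogeneous, we have $(p_0,A(\theta))\le0$, and hence $\Delta\ge1-(1+|\theta|^2)^{-1/2}$. Under 2), ESRR therefore always comes with the rate $O(\lambda)$. This includes neurons on the kinks and needs no independence of derivatives.
\end{rem}

\subsection{Optimality}
Our counterexamples are instances of the BLASSO. Let $\Omega\subset\R^k$ be compact, $X=M(\Omega)$, $R=\|\cdot\|_{TV}$, and $K\delta_x=\varphi(x)$ for a Lipschitz kernel $\varphi$. The atoms are $\pm\delta_x$, and we take
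\[
d(\sigma\delta_x,\sigma'\delta_{x'})=d_\B(\sigma\delta_x,\sigma'\delta_{x'})=|x-x'|+|\sigma-\sigma'|.
\]
We call an instance \emph{non-degenerate} if the $Ku_0^i$ are linearly independent and 1), 2), 3) hold with $\ell=d$. Such an instance satisfies ESRR and (G).

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\omega$ be any positive function with $\omega(\lambda)\to0$ as $\lambda\to0$. There are a non-degenerate instance with $\Omega\subset\R^3$, $Y=\R^4$, $n=2$, and sequences $\lambda_j\to0$, $w_j=o(\lambda_j)$, along which
\[
d(\tilde u^1_{\lambda_j},u_0^1)\ge\omega(\lambda_j)\sqrt{\lambda_j}\qquad\text{and}\qquad|\tilde c^2_{\lambda_j}-c_0^2|\ge\omega(\lambda_j)\sqrt{\lambda_j}.
\]
\item[(ii)] Let $Q\subset\R^k$ be a closed convex cone, $\Omega=Q\cap\{|x|\le1\}$ and $u_0=\delta_0$. The rate $e_\lambda=O(\lambda)$ holds for every non-degenerate instance with a kernel $\varphi\in C^2(\R^k;\R^N)$, $N\ge1$, if and only if $Q$ is polyhedral.
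\end{enumerate}
\end{theorem}
\begin{proof}
(i) For $j\ge1$ let $s_j=2^{-j}$. Choose $m_j\in(0,1]$ with $m_{j+1}\le m_j/2$, so small that $\lambda_j=m_j^2s_j$ satisfies $\omega(\lambda_j)\le s_j^{3/2}$. Set
\[
\nu_j=(1,m_j,-m_js_j),\qquad b_j=(-m_js_j,2s_j,1).
\]
The product $b_j\cdot\nu_l=-m_js_j+m_l(2s_j-s_l)$ vanishes for $l=j$. It is negative for $l<j$ because $s_l\ge2s_j$, and for $l>j$ because $2m_l\le m_j$. Hence $b_j\cdot x\le0$ on the closed convex cone $Q$ generated by all the $\nu_l$.

Let $\Omega$ consist of $Q\cap\{|x|\le1\}$ and one point $x_*$ with $|x_*|=2$. Define
\[
\varphi(x)=\big(x,1-\tfrac12|x|^2\big)\ \text{ for }|x|\le1,\qquad\varphi(x_*)=(1,0,0,1),\qquad u_0=\delta_0+\delta_{x_*}.
\]
The vector $(0,0,0,1)$ belongs to $\D$, and every element of $\D$ has last coordinate $1$. So $p_0=(0,0,0,1)$. Condition 2) and linear independence are immediate. Segments in $Q$ satisfy 3) with $\ell=d$ and $M=\delta=1$, and they stay in the balls. The instance is therefore non-degenerate.

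Now put
\[
t_j=m_js_j^2,\qquad x_j=t_j\nu_j,\qquad h_j=\tfrac12|x_j|^2,\qquad\rho_j=\frac{t_j-h_j}{m_js_j}\in[0,s_j],
\]
and let $p_j=(x_j+\rho_jb_j,1)/(1+h_j)$. The first coordinate of $x_j+\rho_jb_j$ is $h_j$, so $(p_j,\varphi(x_*))=1$. For $x\in Q$ with $|x|\le1$,
\[
(1+h_j)(p_j,\varphi(x))=1+h_j-\tfrac12|x-x_j|^2+\rho_j\,b_j\cdot x\le1+h_j,
\]
with equality at $x_j$. Moreover $p_j-p_0=O(s_j)$, so $(p_j,\varphi)>0$ on $\Omega$ for large $j$. For such $j$ we have $p_j\in C$ and $\delta_{x_j},\delta_{x_*}\in\Exc(p_j)$.

Let $c_j=1+t_j-\lambda_j$ and $u_j=c_j\delta_{x_j}+(1-t_j)\delta_{x_*}$. Since $t_j^2=s_j^3\lambda_j$ and $h_j\le\frac32t_j^2$,
\[
Ku_j-y_0+\lambda_jp_0=\big(t_j^2-\lambda_jt_j,\ c_js_j\lambda_j,\ -c_js_j^2\lambda_j,\ -c_jh_j\big)=O(s_j\lambda_j).
\]
By \eqref{eq:opt}, $u_j$ is the solution for the parameter $\lambda_j$ and the noise $w_j=Ku_j+\lambda_jp_j-y_0=O(s_j\lambda_j)$. Both errors in the statement are at least $t_j=s_j^{3/2}\sqrt{\lambda_j}\ge\omega(\lambda_j)\sqrt{\lambda_j}$.

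(ii) If $Q$ is polyhedral, its intersection with a small cube is a patch, and Theorem \ref{thm:poly} applies.

Suppose that $Q$ is not polyhedral. By Mirkil's theorem \cite{Mirkil}, a closed convex cone in $\R^k$ whose linear images are all closed is polyhedral. So there is a linear map $A:\R^k\to\R^{N-1}$ such that $AQ$ is not closed. Pick non-zero points $z_j$ in the relative interior of $AQ$ converging to a point outside $AQ$. Let $x_j$ be the element of $Q\cap A^{-1}(z_j)$ of minimal norm. Then $|x_j|\to\infty$, since $Q$ is closed, and so $\epsilon_j=|Ax_j|/|x_j|\to0$.

The convex function $z\mapsto\min\{\frac12|x|^2:x\in Q,\ Ax=z\}$ has domain $AQ$, so it has a subgradient $\pi_j$ at $z_j$. Consequently $x_j$ maximizes $\pi_j\cdot Ax-\frac12|x|^2$ over $Q$. Multiplying $(x_j,\pi_j)$ by a positive number preserves this property and the value of $\epsilon_j$. We may therefore assume that $(x_j,\pi_j)\to0$. The maximal value $h_j\ge0$ then tends to $0$ as well.

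Take $\varphi(x)=(Ax,1-\frac12|x|^2)$. As in (i), the instance is non-degenerate, with $p_0=y_0=(0,1)$. For large $j$, the vector $p_j=(\pi_j,1)/(1+h_j)$ lies in $C$ and $\delta_{x_j}\in\Exc(p_j)$. Let
\[
\lambda_j=\sqrt{\epsilon_j}\,|x_j|,\qquad c_j=\frac{1-\lambda_j}{1-|x_j|^2/2}.
\]
By \eqref{eq:opt}, $c_j\delta_{x_j}$ is the solution for the parameter $\lambda_j$ and the noise
\[
w_j=(c_jAx_j,0)+\lambda_j(p_j-p_0)=o(\lambda_j).
\]
Since $|x_j|/\lambda_j\to\infty$, the linear rate fails.
\end{proof}

\begin{rem}
If $\dim Y=\infty$, the bound $O(\sqrt\lambda)$ is attained, as in classical Tikhonov regularization. Take $X=Y=\ell^2$ with canonical basis $(\mathbf e_j)$, $R=\|\cdot\|$, $K\mathbf e_j=\mathbf e_j/j$, $u_0=\mathbf e_1$ and $d(u,v)=\|u-v\|$. Every $\Exc(p)$ has at most one point, $\D=\{\mathbf e_1\}$, and $\Delta(u)\ge\frac12\|u-\mathbf e_1\|^2$ on $B$. So (M) and (G) hold. For $\lambda=j^{-2}$ and $w=\alpha\lambda\mathbf e_j$, with $j$ large, the optimality condition shows that the $j$-th coordinate of the solution $u$ is $\alpha\sqrt\lambda/(1+1/\|u\|)$. Since $\|u\|\to1$, the error is not $o(\sqrt\lambda)$.
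\end{rem}

\section{Demixing spikes and kernels}
We return to the demixing problem of \cite[Section 5]{CDG2}. Let $\T=\R/2\pi\mathbb Z$, $X=M(\T)\times\R^N$, $Y=\R^N$, $\varphi\in C^2(\T;\R^N)$, and
\[
K(\nu,\zeta)=\int_\T\varphi\,d\nu+\zeta,\qquad R(\nu,\zeta)=\|\nu\|_{TV}+\|\zeta\|_1.
\]
The atoms are $(\pm\delta_x,0)$ and $(0,\pm\mathbf e_k)$; see \cite[Proposition 5.1]{CDG2}. The certificate is $\eta_0=(\eta,p_0)$, with $\eta=p_0\cdot\varphi$. The next theorem adds the linear rate to \cite[Theorem 5.3]{CDG2} at no cost in the hypotheses. Signs are absorbed into the atoms.

\begin{theorem}\label{thm:demix}
Let $u_0=\sum_{i=1}^mc_0^i(\sigma_i\delta_{x_0^i},0)+\sum_{k\in J}d_0^k(0,\tau_k\mathbf e_k)$, with positive coefficients, signs $\sigma_i,\tau_k$, and $J\subset\{1,\dots,N\}$. Suppose that
\begin{enumerate}
\item[a)] the source condition \textup{1)} holds;
\item[b)] $|\eta(x)|<1$ for $x\notin\{x_0^1,\dots,x_0^m\}$, and $|(p_0)_k|<1$ for $k\notin J$;
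\item[c)] $\sigma_i\eta''(x_0^i)<0$ for all $i$.
\end{enumerate}
Suppose also that the vectors $\varphi(x_0^i)$, $i\le m$, and $\mathbf e_k$, $k\in J$, are linearly independent. Then ESRR holds. The solution is $\sum_i\tilde c_\lambda^i(\sigma_i\delta_{\tilde x_\lambda^i},0)+\sum_{k\in J}\tilde d_\lambda^k(0,\tau_k\mathbf e_k)$, and
\[
\sum_{i=1}^m\big(|\tilde x_\lambda^i-x_0^i|+|\tilde c_\lambda^i-c_0^i|\big)+\sum_{k\in J}|\tilde d_\lambda^k-d_0^k|=O(\lambda).
\]
\end{theorem}
\begin{proof}
Assumption b) is condition 2). The atoms $(0,\tau_k\mathbf e_k)$ are isolated, so they have charts of dimension zero. For the others we use $\psi_i(t)=(\sigma_i\delta_{x_0^i+t},0)$, for which the Hessian is $\sigma_i\eta''(x_0^i)<0$. We conclude by Corollary \ref{cor:smooth}.
\end{proof}

\begin{rem}
The implicit function argument of \cite{DP} needs the family to remain independent when the derivatives $\varphi'(x_0^i)$ are added, which forces $N\ge2m+|J|$. Theorem \ref{thm:demix} applies below this number. For example, take $N=3$, $\varphi(x)=2(1,\cos x,\sin x)$ and $u_0=(\delta_0-\delta_\pi,0)$. Then $\D=\{(0,\frac12,0)\}$ and $\eta=\cos$, so all the assumptions hold, although $\varphi'(\pi)=-\varphi'(0)$.
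\end{rem}

\section{Group BLASSO}
Finally, let $X=M(\T;\R^m)$, let $R$ be the total variation associated with the Euclidean norm, and let $(Ku)_k=\int_\T\varphi_k\cdot du$ with $\varphi_1,\dots,\varphi_N\in C^2(\T;\R^m)$. The atoms are $a\delta_x$ with $|a|=1$; see \cite[Proposition 6.1]{CDG2}. The certificate is $\eta_0=\sum_k(p_0)_k\varphi_k$.

\begin{theorem}\label{thm:group}
Let $u_0=\sum_{i=1}^nc_0^ia_0^i\delta_{x_0^i}$ with $c_0^i>0$ and $|a_0^i|=1$. Suppose that
\begin{enumerate}
\item[a)] the source condition \textup{1)} holds;
\item[b)] $|\eta_0(x)|<1$ for $x\notin\{x_0^1,\dots,x_0^n\}$;
\item[c)] $\eta_0''(x_0^i)\cdot a_0^i+|\eta_0'(x_0^i)|^2<0$ for all $i$.
\end{enumerate}
Suppose also that the $K(a_0^i\delta_{x_0^i})$ are linearly independent. Then ESRR holds, and the solution $\sum_i\tilde c_\lambda^i\tilde a_\lambda^i\delta_{\tilde x_\lambda^i}$ satisfies
\[
\sum_{i=1}^n\big(|\tilde x_\lambda^i-x_0^i|+|\tilde a_\lambda^i-a_0^i|+|\tilde c_\lambda^i-c_0^i|\big)=O(\lambda).
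\]
\end{theorem}
\begin{proof}
Since $|\eta_0|\le1$ and $\eta_0(x_0^i)\cdot a_0^i=1$, we have $\eta_0(x_0^i)=a_0^i$ and $\eta_0'(x_0^i)\cdot a_0^i=0$. Together with b), this gives 2). For small $\xi\perp a_0^i$ and $t\in\R$, let
\[
\psi_i(\xi,t)=\frac{a_0^i+\xi}{\sqrt{1+|\xi|^2}}\,\delta_{x_0^i+t}.
\]
A Taylor expansion gives
\[
\langle\eta_0,\psi_i(\xi,t)\rangle=1-\frac12\big|\xi-t\eta_0'(x_0^i)\big|^2+\frac{t^2}2\Big(\eta_0''(x_0^i)\cdot a_0^i+|\eta_0'(x_0^i)|^2\Big)+o(|\xi|^2+t^2).
\]
By c) the Hessian is negative definite, and Corollary \ref{cor:smooth} applies.
\end{proof}

\begin{rem}
Assumption c) says that $(|\eta_0|^2)''(x_0^i)<0$. This is the curvature condition of \cite{GP}, whose full-rank assumption we do not need. In \cite[Theorem 6.2]{CDG2}, c) is replaced by the weaker inequality $\eta_0''(x_0^i)\cdot a_0^i<0$. That inequality is not enough for ESRR.

To see this, take $N=m=2$, $s(x)=\sin^2(x/2)$, $g(x)=(\cos x,\sin x)$, and
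\[
\varphi_1=(1-s^2)g,\qquad\varphi_2=sg,\qquad u_0=g(0)\delta_0.
\]
Then $p_0=y_0=(1,0)$, assumptions a) and b) hold, and $\eta_0''(0)\cdot g(0)=-1$. For $\tau\in(0,1)$, the vector $p_\tau=(1,2\tau)/(1+\tau^2)$ satisfies
\[
K_*p_\tau=\Big(1-\frac{(s-\tau)^2}{1+\tau^2}\Big)g.
\]
So $p_\tau\in C$, and $\Exc(p_\tau)$ consists of the two atoms $g(x)\delta_x$ with $s(x)=\tau$. As $\tau\to0$, both tend to $u_0$ and $p_\tau\to p_0$. Hence (M) fails. By Theorem \ref{thm:main}(iii), so does ESRR.
\end{rem}

\end{document}
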